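\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Sn}{\mathfrak S_n}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Lattice-Walk Approach to Matrix AM--GM:\\
A Short Proof of the Sharp Exponential Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Liu's theorem on the worst-case failure of the
expected-norm matrix arithmetic--geometric mean inequality. The theorem says
that the ratio of the two means for $n$ factors is always at least $n!/n^n$,
and that an explicit family of projections attains this value up to a factor
$\exp(O(\sqrt n))$. We read a nonzero product as a walk on the integers and
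reflect the walk so that it rises. The ratio is then bounded by a sum that
factors over the steps. The argument needs neither the graph criterion nor the
first-occurrence count of the original proof, and it gives a smaller constant.
As a separate application, we use rising walks and a new matrix family to show
that $n!/n^n$ is optimal up to an absolute constant factor.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Fix positive semidefinite matrices $A_1,\ldots,A_n$ and multiply $m\le n$ of
them, chosen uniformly at random. Denote the expected operator norm of the
product by $W_{n,m}$ if the factors are sampled with replacement, and by
$D_{n,m}$ if they are sampled without replacement. The expected-norm matrix
arithmetic--geometric mean (AM--GM) inequality is the statement that
$R_{n,m}=W_{n,m}/D_{n,m}$ is at least one.

This statement is true for scalars and false for matrices~\cite{desa}.
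Liu~\cite[Theorem~5.3 and Corollary~5.4]{liu} found the exponential rate of the
worst failure. Every family has $R_{n,n}\ge n!/n^n$, and for each
$0<\rho\le1/2$ he constructed projections $B_1,\ldots,B_n$ in dimension $n\,n!$
with
\begin{equation}
 R_{n,n}(B)\le\frac{n!}{n^n}\exp\Bigl(2\sqrt{(2+\rho^{-1})(n-1)}\Bigr).
 \label{eq:liu}
\end{equation}

Our proof rests on one observation. After relabeling, the index sequence of a
nonzero product is a walk with steps in $\{-1,0,+1\}$, and after a reflection
it reaches its minimum before its maximum. If the walk has $n-1$ steps and $j$
of them differ from $+1$, it must then omit at least $j$ of the $n$ labels, so
it has at most $n!/j!$ relabelings. For example, $(1,2,2,3,2)$ has two such
steps and omits the labels $4$ and $5$. The number of omitted labels depends on
the whole history of the walk, but $j$ is a sum over single steps. We can
therefore sum over the steps independently.

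This proves \eqref{eq:liu} for the same projections, for all $n$ and $\rho$,
with $1+\rho^{-1}$ in place of $2+\rho^{-1}$ (Theorem~\ref{thm:main} and
Corollary~\ref{cor:optimal}). Applied to a different family, rising walks also
show that the infimum of $R_{n,n}$ has order exactly $\sqrt n\,e^{-n}$
(Theorem~\ref{thm:constant}).

Sections~\ref{sec:related} and~\ref{sec:problem} cover earlier work and
notation. Sections~\ref{sec:walks} and~\ref{sec:bounds} contain the whole proof
of Liu's theorem. Section~\ref{sec:constant} gives the further result and is not
needed for that proof.

\section{Related work}
\label{sec:related}

Recht and R\'e~\cite{recht} conjectured an AM--GM inequality for the norm of an
averaged product, and Duchi~\cite{duchi} proposed the version with the norm
inside the average. Israel, Krahmer, and Ward~\cite{israel} established the
latter for $m\le3$. De Sa~\cite[Section~2.3]{desa} refuted it for $m=n=6$ by
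taking a direct sum over all permutations of the labels, a device that we also
use.

The closest work is Liu's~\cite{liu}, which contains the only earlier proof
of~\eqref{eq:liu} that we know. The projections and the lower bound below are
his, and he also starts from the norm identities~\eqref{eq:max}
and~\eqref{eq:product}. From there his upper bound takes three stages. He
characterizes the nonzero products by their transition graphs (Theorem~4.2
there). He counts them by the positions of first occurrences, applying the
characterization to each prefix to limit the choices at a repeated label
(Theorem~5.2). Finally, he compares the resulting sum with the series
$\sum_\ell x^\ell/(\ell!)^2$ (Theorem~5.3).

We replace these three stages by inequality~\eqref{eq:key} and the standard
bound $x^j/j!\le e^x$. Labelings of weighted walks do appear elsewhere in Liu's
paper: his Proposition~6.2 derives an exact formula of this kind from the graph
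criterion and inclusion--exclusion, and he uses it for six-factor examples.
What we add is the reflection estimate, which makes the sum over walks factor.

\section{Problem formulation and preliminaries}
\label{sec:problem}

Matrices are real, $\norm{\cdot}$ is the Euclidean operator norm, and
$A_i\succeq0$ means that $A_i$ is symmetric positive semidefinite. Let
$[n]=\{1,\ldots,n\}$ be the set of \emph{labels}, let $\Sn$ be its permutation
group, and put $(n)_m=n!/(n-m)!$ for $1\le m\le n$.

For a \emph{word} $w=(w_1,\ldots,w_m)\in[n]^m$, write
$A_w=A_{w_1}\cdots A_{w_m}$, and let $\ell(w)$ be the number of labels that do
not occur in $w$. The two means and their ratio are
\[
 W_{n,m}(A)=\frac1{n^m}\sum_{w\in[n]^m}\norm{A_w},\qquad
 D_{n,m}(A)=\frac1{(n)_m}
   \sum_{\substack{w\in[n]^m\\ \text{no repeats}}}\norm{A_w},\qquad
 R_{n,m}=\frac{W_{n,m}}{D_{n,m}},
\]
the last being defined when $D_{n,m}>0$. The optimal coefficient
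$\mathcal C_n$ is the infimum of $R_{n,n}(A)$ over all families
$A_1,\ldots,A_n\succeq0$, in all dimensions, with $D_{n,n}(A)>0$.
We abbreviate $p_n=n!/n^n$.

\section{From matrix products to walks}
\label{sec:walks}

\subsection{Direct sums and relabeling classes}

Given $A_1,\ldots,A_n\succeq0$, set
$\widehat A_i=\bigoplus_{\sigma\in\Sn}A_{\sigma(i)}\succeq0$. A block diagonal
matrix has the norm of its largest block, so
\begin{equation}
 \norm{\widehat A_w}=\max_{\sigma\in\Sn}\norm{A_{\sigma w}},
 \qquad \sigma w=(\sigma(w_1),\ldots,\sigma(w_m)).
 \label{eq:max}
\end{equation}
Call $\{\sigma w:\sigma\in\Sn\}$ the \emph{class} of $w$. It has $n!/\ell(w)!$
elements, because exactly $\ell(w)!$ permutations fix $w$. From each class for
which~\eqref{eq:max} is nonzero, choose a word $v$ maximizing $\norm{A_v}$, and
let $V$ be the set of these \emph{representatives}. Summing class by class, and
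noting that the words without repeats form the class of $(1,\ldots,m)$, we get
\begin{equation}
 W_{n,m}(\widehat A)=\frac{n!}{n^m}\sum_{v\in V}\frac{\norm{A_v}}{\ell(v)!},
 \qquad
 D_{n,m}(\widehat A)\ge\norm{A_1\cdots A_m}.
 \label{eq:classes}
\end{equation}

\subsection{The projections}

For $0<\rho\le1/2$, choose $\theta$ with $\sin\theta\cos\theta=\rho$ and put
\[
 u_i=(\cos\theta)e_i+(\sin\theta)e_{i+1},\qquad
 P_i=u_iu_i^\top,\qquad B_i=\widehat P_i\qquad(i\in[n]),
\]
where $e_1,\ldots,e_{n+1}$ are the standard basis vectors. We let the $P_i$ act
on the $n$-dimensional span of the $u_i$, so the $B_i$ are orthogonal
projections in dimension $n\,n!$. The inner product $\langle u_i,u_k\rangle$ is
$1$ if $i=k$, is $\rho$ if $|i-k|=1$, and is $0$ otherwise. This is Liu's Gram
matrix, so $B$ is his family up to an orthogonal change of basis.

The \emph{steps} of a word $v$ are the differences $v_{t+1}-v_t$, and $v$ is a
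\emph{walk} if they all lie in $\{-1,0,+1\}$. Multiplying the rank-one factors
gives
\begin{equation}
 \norm{P_v}=\prod_{t=1}^{m-1}\langle u_{v_t},u_{v_{t+1}}\rangle=
 \begin{cases}
  \rho^{\#\{\text{nonzero steps of }v\}},&v\text{ is a walk},\\
  0,&\text{otherwise}.
 \end{cases}
 \label{eq:product}
\end{equation}
We call a walk \emph{rising} if its first visit to its minimum comes no later
than its first visit to its maximum.

\section{The lower bound and a short proof of its sharpness}
\label{sec:bounds}

Discarding the words with repeats gives $n^mW_{n,m}\ge(n)_mD_{n,m}$. Hence, as
Liu observed, every family with $D_{n,m}(A)>0$ satisfies
\begin{equation}
 R_{n,m}(A)\ge\frac{(n)_m}{n^m}.
 \label{eq:lower}
\end{equation}

\subsection{Summing over the steps}

\begin{theorem}[Exponential sharpness]
\label{thm:main}
Let $0<\rho\le1/2$ and $c_\rho=1+\rho^{-1}$. For every $n\ge1$,
\begin{equation}
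 p_n\le R_{n,n}(B)\le p_n\exp\Bigl(2\sqrt{c_\rho(n-1)}\Bigr).
 \label{eq:main}
\end{equation}
In particular, for fixed $\rho$ we have $n^{-1}\log(R_{n,n}(B)/p_n)\to0$ and
$R_{n,n}(B)=\exp(-n+O_\rho(\sqrt n))$.
\end{theorem}

\begin{proof}
Apply~\eqref{eq:classes} with $A=P$ and $m=n$. By~\eqref{eq:product}, every
representative is a walk and $D_{n,n}(B)\ge\rho^{n-1}$. The lower bound
is~\eqref{eq:lower}, and $R_{1,1}=1$, so it remains to prove the upper bound for
$n\ge2$.

The reflection $i\mapsto n+1-i$ is a relabeling that preserves $\norm{P_v}$ and
exchanges the minimum and maximum. We may therefore take every $v\in V$ to be
rising. Let $j(v)$ count the steps of $v$ other than $+1$. Climbing from the
minimum to the maximum takes at least $\max v-\min v$ steps equal to $+1$, so
\begin{equation}
 n-1-\ell(v)\le\max v-\min v\le n-1-j(v),
 \qquad\text{whence}\qquad j(v)\le\ell(v).
 \label{eq:key}
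\end{equation}
Thus $1/\ell(v)!\le1/j(v)!\le e^xx^{-j(v)}$ for every $x>0$.

By~\eqref{eq:product}, the quantity $x^{-j(v)}\norm{P_v}/\rho^{n-1}$ is a
product over the steps of $v$, in which the steps $+1$, $0$, $-1$ contribute
$1$, $1/(\rho x)$, $1/x$, respectively. Two walks with the same step sequence
are translates and so lie in one class. Hence each sequence in
$\{-1,0,+1\}^{n-1}$ arises from at most one $v\in V$, and~\eqref{eq:classes}
gives
\[
 \frac{R_{n,n}(B)}{p_n}
 \le e^x\sum_{v\in V}x^{-j(v)}\frac{\norm{P_v}}{\rho^{n-1}}
 \le e^x\Bigl(1+\frac1{\rho x}+\frac1x\Bigr)^{n-1}
 \le\exp\Bigl(x+\frac{c_\rho(n-1)}x\Bigr).
\]
Taking $x=\sqrt{c_\rho(n-1)}$ proves~\eqref{eq:main}. The asymptotic statements
follow because $\log p_n=-n+O(\log n)$ by Stirling's formula.
\end{proof}

\begin{corollary}[The optimal exponential rate]
\label{cor:optimal}
For every $n\ge1$,
\[
 p_n\le\mathcal C_n\le p_ne^{2\sqrt{3(n-1)}}\le p_ne^{4\sqrt{n-1}},
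 \qquad\text{and}\qquad
 \lim_{n\to\infty}\frac{\log\mathcal C_n}{n}=-1.
\]
\end{corollary}

\begin{proof}
Combine~\eqref{eq:lower} with the case $\rho=1/2$ of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Shorter products}

The same observation yields Liu's bound for a general product length, again
with $c_\rho$ in place of his constant $2+\rho^{-1}$.

\begin{proposition}[General length]
For $1\le m\le n$,
\[
 R_{n,m}(B)\le\frac1{n^m}\sum_{j=0}^{m-1}\binom{m-1}{j}c_\rho^{\,j}\,(n)_{m-j}.
\]
\end{proposition}

\begin{proof}
As in~\eqref{eq:key}, a rising walk $v\in[n]^m$ with $j(v)=j$ uses at most
$m-j$ labels, so $n!/\ell(v)!\le(n)_{m-j}$. The weights
$\norm{P_v}/\rho^{m-1}$ of the representatives with $j(v)=j$ add up to at most
$\binom{m-1}{j}(1+\rho^{-1})^j$. Now use~\eqref{eq:classes}.
\end{proof}

\section{Sharpness up to a constant factor}
\label{sec:constant}

Liu~\cite[Section~9]{liu} asked for the subleading asymptotics of
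$\mathcal C_n$. Rising walks answer this question up to a bounded factor.

\begin{theorem}[The order of the optimal coefficient]
\label{thm:constant}
There is an absolute constant $K$ such that $p_n\le\mathcal C_n\le Kp_n$ for all
$n\ge1$. Consequently $\log\mathcal C_n=-n+\frac12\log n+O(1)$.
\end{theorem}

We make two changes to the construction. The first makes a product vanish if it
contains the pattern $(i-1,i,i,i+1)$. The second scales down the matrices far
from the ends of $[n]$, so that extra visits to those labels carry little
weight. Let
\[
 M=\begin{pmatrix}2&2&-1\\2&8&2\\-1&2&2\end{pmatrix},
 \qquad a_i=\min\{i,n+1-i\}^{-2/3}.
\]
The vectors $(2,-1,2)$, $(1,0,-1)$, $(1,4,1)$ are eigenvectors of $M$ with
eigenvalues $0$, $3$, $9$. Thus $M\succeq0$ and $\norm M=9$. Also $M_{13}=-1$
and $(M^2)_{13}=0$. The weights satisfy
\begin{equation}
 a_i\le1,\qquad a_k\le2a_i\ \text{ if }|k-i|\le1,\qquad
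 \sum_{i=1}^na_i^2\le2\sum_{i\ge1}i^{-4/3}\le8.
 \label{eq:weights}
\end{equation}

Let $A_i\succeq0$ act on $\R^{2n+1}$ as $a_iM$ on the coordinates
$2i-1,2i,2i+1$ and as zero on the others. Comparing supports gives
\begin{equation}
 A_iA_k=0\ \text{ if }|i-k|\ge2,\qquad
 A_{i-1}A_i=A_{i-1}e_{2i-1}e_{2i-1}^\top A_i.
 \label{eq:cut}
\end{equation}
In particular, the $(1,2n+1)$ entry of $A_1\cdots A_n$ is $\prod_i(-a_i)$, so
$\norm{A_1\cdots A_n}\ge\prod_ia_i$.

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
We bound $R_{n,n}(\widehat A)$ using~\eqref{eq:classes}. By~\eqref{eq:cut}, each
representative is a walk. Reversing the order of the coordinates conjugates
every $A_i$ to $A_{n+1-i}$, so we may again take the representatives to be
rising. Let $V_{\alpha,\beta}$ consist of those with minimum $\alpha$ and
maximum $\beta$. Each of them omits $\ell=(\alpha-1)+(n-\beta)$ labels. We claim
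that
\begin{equation}
 \sum_{v\in V_{\alpha,\beta}}\norm{A_v}
 \le18^2e^{72}\,54^\ell\prod_{i=\alpha}^{\beta}a_i.
 \label{eq:range}
\end{equation}
If $\alpha=\beta$, the only possible word is constant and has norm at most
$9^{\ell+1}a_\alpha$, which gives~\eqref{eq:range}.

Let $\alpha<\beta$ and $v\in V_{\alpha,\beta}$. For $\alpha<i\le\beta$, let
$t_i$ be the time of the first visit to $i$ after the first visit to $\alpha$.
These times exist because $v$ is rising. They increase with $i$, and
$v_{t_i-1}=i-1$. Cutting $v$ just before each $t_i$ splits it into walks
$\gamma_\alpha,\ldots,\gamma_\beta$, where $\gamma_i$ starts at $i$ if
$i>\alpha$ and ends at $i$ if $i<\beta$. If $\gamma_i$ has $r_i$ steps, then
$\sum_ir_i=\ell$. Given $i$ and $r_i$, there are at most $3^{r_i}$ possibilities
for $\gamma_i$. Applying~\eqref{eq:cut} at each cut gives
$\norm{A_v}\le\prod_{i=\alpha}^\beta f_i(\gamma_i)$, where
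\[
 f_i(\gamma)=
 \begin{cases}
  \norm{A_\gamma},&i\in\{\alpha,\beta\},\\
  |e_{2i-1}^\top A_\gamma e_{2i+1}|,&\alpha<i<\beta.
 \end{cases}
\]

Let $S_i$ be the sum of $54^{-r_i}f_i(\gamma_i)$ over all possible pieces
$\gamma_i$. For $i\in\{\alpha,\beta\}$, a piece with $r$ steps contains the
label $i$, so $f_i\le9^{r+1}a_i$ and
\[
 S_i\le\sum_{r\ge0}3^r\,54^{-r}\,9^{r+1}a_i=18a_i.
\]
For $\alpha<i<\beta$, a piece starts and ends at $i$. The piece $(i)$ has
$f_i=a_i$, and the piece $(i,i)$ has $f_i=a_i^2|(M^2)_{13}|=0$. A piece with
$r\ge2$ steps has $f_i\le2\cdot9^{r+1}a_i^3$ by~\eqref{eq:weights}, since its
first and last letters have weight $a_i$ and its second has weight at most
$2a_i$. Hence
\[
 S_i\le a_i+18a_i^3\sum_{r\ge2}2^{-r}=a_i(1+9a_i^2).
\]
The left side of~\eqref{eq:range} is at most
$54^\ell\prod_{i=\alpha}^\beta S_i$, and $\prod_i(1+9a_i^2)\le e^{72}$
by~\eqref{eq:weights}. This proves the claim.

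The omitted labels satisfy
\[
 \prod_{i<\alpha}a_i^{-1}\prod_{i>\beta}a_i^{-1}
 \le\bigl((\alpha-1)!\,(n-\beta)!\bigr)^{2/3}\le(\ell!)^{2/3},
\]
and each $\ell<n$ arises from $\ell+1$ pairs $(\alpha,\beta)$. Therefore
\eqref{eq:classes} and~\eqref{eq:range} yield
\[
 \frac{R_{n,n}(\widehat A)}{p_n}
 \le\sum_{v\in V}\frac{\norm{A_v}}{\ell(v)!\,\prod_{i=1}^na_i}
 \le18^2e^{72}\sum_{\ell\ge0}\frac{(\ell+1)\,54^\ell}{(\ell!)^{1/3}}=:K.
\]
The series converges by the ratio test. The lower bound is~\eqref{eq:lower}, and
Stirling's formula gives the expansion of $\log\mathcal C_n$.
\end{proof}

\section{Discussion}

The exponential bound does not require knowing which products are nonzero. It
is enough that each such product can be relabeled as a rising walk, and that
every step of this walk other than $+1$ forces one more omitted label. Liu's
graph criterion gives finer information, which he uses for exact formulas at
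fixed length. We have not revisited those formulas, his overlap threshold, or
his results on commutators and perturbations.

The constant $K$ above is very large, so Corollary~\ref{cor:optimal} is the
better bound for moderate $n$, and the matrices of Section~\ref{sec:constant}
are not projections. We do not know whether $\mathcal C_n/p_n$ converges, or
whether projections alone can keep $R_{n,n}/p_n$ bounded.

\end{document}
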